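# Implicit Behavioral Cloning with Energies of Minimal Degree

Claude

*Autonomous unpublished manuscript*

**Abstract.** An implicit policy acts by minimizing an energy over actions. Florence et al. proved that every set-valued target has a continuous energy whose approximations keep all their minimizers near the graph of the target. We show that the energy can be a polynomial in the action, of a degree that depends on neither the target nor the accuracy, and we find the least such degree in every dimension. With $m$-dimensional observations and $n$-dimensional actions, degree $2k$ is universal if and only if
$$m<\binom{n+k}{n}-n-\mathbf 1\big[(n-2)(k-1)>2\big].$$
For locally bounded targets our guarantee is two-sided, so no branch of the target is lost. With at most two more degrees, global inference reduces exactly to one semidefinite program of size polynomial in $m$ and $n$, even when the coefficients are only approximate. If the energy is also a polynomial of degree $d$ in the observation, the optimal worst-case one-sided error is $\Theta(\log d/d)$.

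## 1 Introduction

Implicit behavioral cloning [1] represents a policy as $\hat y\in\arg\min_y g_\theta(x,y)$, where $x\in\mathbb R^m$ is an observation and $y\in\mathbb R^n$ is an action. Its main theorem [1, Thm. 2] covers an arbitrary set-valued target $F$. If $g$ is twice the distance to the graph of $F$ and $|g_\theta-g|<\epsilon$, then every inferred pair $(x,\hat y)$ is within $\epsilon$ of that graph.

The authors of [1] point out two shortcomings. The guarantee is one-sided, since a small error in the energy can erase a branch of $F$. Inference may also be a hard global optimization problem, since $g(x,\cdot)$ is as intricate as $F$ itself. How intricate does it have to be?

We answer this for energies of the form
$$g(x,y)=\sum_{|\alpha|_1\le 2k}h_\alpha(x)\,y^\alpha\qquad\text{in place of}\qquad g(x,y)=2\operatorname{dist}\big((x,y),\operatorname{graph}F\big).$$
A network then only has to output the finitely many coefficients $h_\alpha(x)$. One degree serves all targets and all accuracies, and we determine the least such degree exactly. The construction also addresses both shortcomings and yields a sharp convergence rate.

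**Paper Organization.** Sec. 2 fixes the setting and Sec. 3 explains where the threshold comes from. Sec. 4 states the theorems, Sec. 5 discusses earlier work, and Sec. 6 concludes. The Appendix contains all proofs.

## 2 Background: Energies of Fixed Action Degree

Let $n,k\ge1$. Observations lie in a nonempty closed set $X\subset\mathbb R^m$ of covering dimension $\dim X$. This dimension is $m$ for $\mathbb R^m$ or a cube, and it is the intrinsic dimension for a submanifold. A *target* is any map $F$ from $X$ to nonempty subsets of $\mathbb R^n$. Its graph is $\mathcal G_F$.

Let $P_j$ be the space of real polynomials in $y$ of degree at most $j$, and put $K=\dim P_k=\binom{n+k}{n}$. An energy has *action degree $j$* if $x\mapsto g(x,\cdot)$ is a continuous map $X\to P_j$.

For any energy, write $F_g(x)=\arg\min_{y\in\mathbb R^n}g(x,y)$. We call $g$

- *$\epsilon$-sound* if every $F_g(x)$ is nonempty and every point of $\mathcal G_{F_g}$ is at distance less than $\epsilon$ from $\mathcal G_F$;
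- *$\epsilon$-complete* if every point of $\mathcal G_F$ is at distance less than $\epsilon$ from $\mathcal G_{F_g}$.

Soundness is the guarantee studied in [1]. Together, the two properties bound the Hausdorff distance between the graphs by $\epsilon$.

For $p\in P_{2k}$, the lowest-order moment relaxation [13] of $\min p$ is
$$\text{minimize }L(p)\quad\text{over linear }L:P_{2k}\to\mathbb R\text{ with }L(1)=1\text{ and }L(q^2)\ge0\text{ for all }q\in P_k.\tag{1}$$
This is a semidefinite program with one $K\times K$ matrix constraint. In general it gives only a lower bound.

## 3 Intuition: Ties Determine the Degree

**Discontinuities.** When a policy jumps, two wells of the energy are tied. With observations in a plane, three regions can meet and force a three-way tie. In dimension $m$, ties among $m+1$ wells are unavoidable, and larger ties can always be avoided.

**Placing the wells.** Each well may be moved by $\epsilon$. The question is therefore how many *general* points can form the exact zero set of a nonnegative polynomial. Linear relations among values limit this number. For example, every quartic has the same sum over the 16 even vertices of $\{0,1\}^5$ as over the 16 odd ones. A nonnegative quartic that vanishes at the even vertices thus has 16 unwanted zeros. We construct such obstructions in every dimension and degree, and show that they survive moving the points.

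**Multi-valued targets.** Completeness needs no extra wells. The policy can visit the different branches of $F$ at different, very close observations.

## 4 Main Results: Universal Approximation at Fixed Degree

We ask (i) which degrees are universal, (ii) whether inference can be solved globally, and (iii) how fast the error decays. Define
$$s(n,k)=\begin{cases}K-n&\text{if }(n-2)(k-1)\le2,\\ K-n-1&\text{otherwise.}\end{cases}$$

**Theorem 1.**

*(a) Suppose $\dim X<s(n,k)$. For every target $F$ and every $\epsilon>0$ there is an energy $g$ of action degree $2k$ such that every continuous $g_\theta$ with*
$$|g_\theta(x,y)-g(x,y)|\le\epsilon\,(1+|y|^2)^k\quad\text{on }X\times\mathbb R^n\tag{2}$$
*is $\epsilon$-sound. If $F$ is locally bounded and $X$ has no isolated points, $g$ can be chosen so that every such $g_\theta$ is also $\epsilon$-complete.*

*(b) Suppose $\dim X\ge s(n,k)$. There are a single-valued target with finitely many values and an $\epsilon>0$ for which no energy of action degree $2k+1$ or less is $\epsilon$-sound.*

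Condition (2) admits every uniform $\epsilon$-approximation of $g$, as in [1]. For compact $X$, it can be met by approximating just the coefficients $h_\alpha$ with a neural network [18]. The minimization still runs over all of $\mathbb R^n$.

The table lists the largest admissible value of $\dim X$.

| Action degree | $n=1$ | $n=2$ | $n=3$ | $n=4$ | $n=5$ | $n=9$ | $n=24$ |
|---|---|---|---|---|---|---|---|
| 4 | 1 | 3 | 6 | 10 | 14 | 44 | 299 |
| 6 | 2 | 7 | 16 | 29 | 49 | 209 | 2899 |
| 8 | 3 | 12 | 30 | 64 | 119 | 704 | 20449 |

**Theorem 2.** *Suppose $\dim X<\binom{n+k-1}{n}$. Then the conclusions of Thm. 1(a) hold with an energy $g$ that has the following further property. For every $g_\theta$ of action degree $2k$ satisfying (2), and every $x\in X$, the optimal solutions of (1) for $p=g_\theta(x,\cdot)$ are exactly the expectations under probability measures on the finite set $F_{g_\theta}(x)$. The atoms of any optimal solution are obtained by simultaneously diagonalizing $n$ symmetric matrices.*

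Since $s(n,k)\le K$, this costs at most two degrees more than the minimum in Thm. 1. If $\dim X\ge1$, the least $k$ allowed in Thm. 2 has $k\ge2$ and $\binom{n+k-2}{n}\le\dim X$. The matrix size is then
$$K=\binom{n+k-2}{n}\frac{(n+k)(n+k-1)}{k(k-1)}\le\binom{n+2}{2}\dim X,$$
whatever the target and the accuracy.

For the rate, let $X=[0,1]^m$. Let $E(d)$ be the infimum of those $\epsilon$ for which every target with values in $[0,1]^n$ has an $\epsilon$-sound polynomial energy of degree at most $d$ in $x$ and at most $2k$ in $y$.

**Theorem 3.** *If $m<s(n,k)$, there are $c,C>0$, depending only on $m,n,k$, such that*
$$c\,\frac{\log d}{d}\le E(d)\le C\,\frac{\log d}{d}\qquad\text{for all }d\ge2.$$

## 5 Related Work

**Approximation by Argmin.** Besides [1], the closest works are [2, 3], both on scalar outputs. Marx et al. [2] build polynomial energies from moments, with a degree in $y$ that grows with the accuracy. They obtain $L^1$ rates $d^{-1/2}$ for Lipschitz functions and $d^{-1/4}$ for univariate functions of bounded variation. Henrion, Korda and Lasserre [3] use the form $\sum_jh_j(x)y^j$, represent two-piece piecewise polynomials exactly by quartics, and leave the optimal convergence rate open. Thm. 3 settles the best-approximation version of that question for graph distance and fixed action degree. Generalization of implicit models is studied in [4]. The order $\log d/d$ also occurs in Sendov's Hausdorff approximation by explicit polynomials [17], where jumps are filled in by vertical segments. Our graphs are not filled in.

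**Equilibrium Models.** Fixed-point iterations can represent locally Lipschitz maps [5], maps with finitely many locally Lipschitz branches [6], and set-valued equivariant maps [7]. Those representation theorems draw their operators from infinite-dimensional classes. We approximate arbitrary targets while keeping the inference problem in one finite-dimensional family.

**Zeros of Nonnegative Polynomials.** Blekherman, Iliman and Kubitzke [8] show that up to $K-n-1$ general points form the zero set of a sum of squares of degree $2k$. We use their result. The extra point in the first case of $s(n,k)$ comes from Hilbert's perturbation method [9]. The role of Cayley–Bacharach relations in nonnegativity is developed in [10]. The sign pattern in our grid obstruction is modeled on Khovanskii's extremal polynomial vector fields [11]. We glue polynomials together with the formula of the Lovász extension [12].

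**Semidefinite Inference.** Relaxation (1) and the extraction of atoms come from [13, 14]. Local stability of exact relaxations is studied in [15]. Lemma 6 is an instance of known regularity bounds for powers of ideals of points [16], and we give a direct proof.

## 6 Conclusion

Universal approximation by implicit policies does not need an arbitrarily complicated dependence on the action. The required degree is set by the largest tie that the observation space can force. That degree already gives two-sided approximation, and at most two more make global inference an exact convex problem.

# Appendix

## A Contributions Statement

1. We find the minimal universal action degree for every closed observation set and every action dimension, with a stable two-sided guarantee (Thm. 1).
2. We show that $s(n,k)+1$ is the first cardinality at which a positive-measure family of configurations fails to be zero sets of nonnegative polynomials in $P_{2k}$ (Lemmas 4 and 5).
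3. We give a universal family with exact semidefinite inference (Thm. 2).
4. We prove matching upper and lower convergence rates (Thm. 3).

## B Proofs

### B.1 Definitions and Cited Results

We norm $P_{2k}$ by $\|p\|=\sup_y|p(y)|/(1+|y|^2)^k$. For a finite nonempty set $S=\{z_1,\dots,z_r\}\subset\mathbb R^n$, let $I(S)=\{q\in P_k:q|_S=0\}$. Call $S$ *$j$-independent* if there are Lagrange polynomials $\ell_i\in P_j$ with $\ell_i(z_{i'})=\delta_{ii'}$.

A polynomial $p\in P_{2k}$ *exposes* $S$ if, for some $c>0$,
$$p|_S=0,\qquad p(y)\ge c\,\min\{1,\operatorname{dist}(y,S)^2\}\,(1+|y|^2)^k\quad\text{for all }y.\tag{3}$$
By compactness, this holds if $p\ge0$ has zero set $S$, has positive definite Hessians on $S$, and has a positive definite homogeneous part of degree $2k$.

We use the following results.

**(F1)** [19] Every open cover of $X$ has a locally finite open refinement in which each point lies in at most $\dim X+1$ sets.

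**(F2)** (Countable sum theorem and Hemmingsen's theorem [19].) If $\dim X\ge s\ge1$, some compact $X_0\subset X$ has a relatively open cover $U_0,\dots,U_s$ with the following property: any closed sets $C_i\subset U_i$ that cover $X_0$ have a common point.

**(F3)** [8, Cor. 1.4 and Prop. 1.5] Let $r\le K-n-1$. For $S$ outside a proper algebraic subset of $(\mathbb R^n)^r$, the degree-$k$ homogenizations of the elements of $I(S)$ have no common zero in $\mathbb{CP}^n$ outside $S$. Moreover, the gradients of the elements of $I(S)$ span $\mathbb R^n$ at each point of $S$.

**(F4)** [20] If $n$ forms of degree $k$ in $n$ variables have no nontrivial common complex zero, their ideal contains every form of degree greater than $n(k-1)$.

**(F5)** A real function defined by a first-order formula in polynomial inequalities is semialgebraic, and its graph lies in the zero set of a nonzero polynomial [21]. For a nonzero polynomial $a$ and a bounded box $B$, there are $C,\alpha>0$ with $\operatorname{vol}\{z\in B:|a(z)|\le t\}\le Ct^\alpha$ for all $t>0$ [22].

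**(F6)** (Jackson [23].) A $\Lambda$-Lipschitz function on $[0,1]^m$ is uniformly within $C_m\Lambda/d$ of a polynomial of degree at most $d$.

**(F7)** (Kolmogorov [24].) The Hilbert transform $H$ satisfies $\operatorname{vol}\{|H\varphi|\ge\lambda\}\le C\|\varphi\|_1/\lambda$ for $\varphi\in L^1(\mathbb R)$ and $\lambda>0$.

### B.2 Zero Sets of Nonnegative Polynomials

Note that $(n-2)(k-1)\le2$ is equivalent to $n(k-1)\le2k$.

**Lemma 4.** *If $1\le r\le s(n,k)$, almost every $S\in(\mathbb R^n)^r$ is exposed by some $p\in P_{2k}$.*

*Proof.* If $r\le K-n-1$, then by (F3) the sum of the squares of a basis of $I(S)$ exposes $S$. It remains to treat $r=K-n$ when $n(k-1)\le2k$.

The $k$-independent complex $r$-tuples form a Zariski open set $\Omega$, on which $\dim I(S)=n$. Consider the pairs $(S,z)\in\Omega\times\mathbb{CP}^n$ in which $z$ is a common zero of the homogenized $I(S)$ that is at infinity or is not simple. These pairs form a closed set, so their projection to $\Omega$ is Zariski closed.

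The projection misses $S_0=\{j\in\{0,\dots,k-1\}^n:|j|_1\le k\}$. Indeed, $S_0$ has $K-n$ points and lies in the standard interpolation lattice for $P_k$. It is therefore $k$-independent, and $I(S_0)$ is spanned by the $n$ polynomials $\prod_{i=0}^{k-1}(y_a-i)$.

Hence almost every real $S$ is $k$-independent, and a real basis $q_1,\dots,q_n$ of $I(S)$ has finitely many common zeros, all simple and none at infinity.

By (F4), repeated cancellation of leading forms reduces $\prod_i|y-z_i|^2$ modulo $(q_1,\dots,q_n)$ to a polynomial $R_0$ of degree at most $n(k-1)\le2k$. It vanishes on $S$ and is positive at the other real common zeros. Choose $c_{ia}$ with $\sum_ac_{ia}\nabla q_a(z_i)=\nabla R_0(z_i)$, and put
$$R=R_0-\sum_{i,a}c_{ia}\ell_iq_a\in P_{2k}.$$
Then $R$ and $\nabla R$ vanish on $S$, and $R$ is still positive at the other real common zeros.

For small $t>0$, the polynomial $p=\sum_aq_a^2+tR$ exposes $S$. Near $S$, the sum of squares is at least $c\operatorname{dist}(y,S)^2$, while $R=O(\operatorname{dist}(y,S)^2)$. Near the other real common zeros, $R>0$. Everywhere else, the sum of squares is at least $c(1+|y|^2)^k$. ∎

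**Lemma 5.** *There are a set $\Gamma\subset\mathbb R^n$ of $s(n,k)+1$ points and an $\epsilon_0>0$ such that no nonnegative $p\in P_{2k}$ has its real zero set within Hausdorff distance $\epsilon_0$ of $\Gamma$.*

*Proof.* Put $N=K-s(n,k)-1$, which is $n$ or $n-1$. We construct $q_1,\dots,q_N\in P_k$, with real common zero set $V$, and a set $\Gamma\subset V$ of $K-N$ points. Call a point of $V$ *regular* if the gradients $\nabla q_a$ are independent there. We will arrange three properties.

1. Regular points are dense in $V$, and one of them lies outside $\Gamma$.
2. For $j\ge k$, every element of $P_j$ that vanishes on $V$ lies in $\sum_aq_aP_{j-k}$.
3. If $p\in P_{2k}$ is nonnegative on $V$ and vanishes on $\Gamma$, then it vanishes on $V$.

**Case $N=n$: a grid.** Here $T=n(k-1)\ge2k+1$. Let $q_a=\prod_{i=0}^{k-1}(y_a-i)$. Then $V=\{0,\dots,k-1\}^n$, and all its points are regular. Every polynomial $h$ of degree less than $T$ satisfies
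$$\sum_{j\in V}(-1)^{|j|_1}\prod_a\binom{k-1}{j_a}\,h(j)=0,$$
because each of its monomials has an exponent below $k-1$ and is killed by the corresponding finite difference.

Put $f(t)=\prod_{i=k+1}^{T-k-1}(i+\tfrac12-t)$, of degree $T-2k-1$. Taking $h(y)=f(y_1+\dots+y_n)\,p(y)$ gives
$$\sum_{j\in V}w_j\,p(j)=0\quad\text{for all }p\in P_{2k},\qquad w_j=(-1)^{|j|_1-k-1}f(|j|_1)\prod_a\binom{k-1}{j_a}.\tag{4}$$
No weight is zero. With $t=|j|_1$, counting the negative factors of $f(t)$ gives
$$\operatorname{sign}w_j=\begin{cases}(-1)^{k+1-t}&t\le k,\\ +1&k+1\le t\le T-k,\\ (-1)^{k-(T-t)}&T-t\le k-1.\end{cases}$$

Let $\Gamma=\{j:w_j<0\}$. It consists of the layers $t=k,k-2,\dots$ and the layers $T-t=k-1,k-3,\dots$. Layers $t$ and $T-t$ have the same size, so
$$|\Gamma|=\#\{j\in V:|j|_1\le k\}=K-n.$$
Layer $k+1$ lies outside $\Gamma$, which gives property 1. Relation (4) gives property 3.

**Case $N=n-1$: a union of lines.** Write $t=y_n$. For $1\le a\le n-1$, put
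$$\phi_{a,i}(t)=i(t-2ka)-i^2,\qquad q_a=\prod_{i=0}^{k-1}\big(y_a-\phi_{a,i}(t)\big).$$
Then $V$ is the union of the lines $L_j=\{y:y_a=\phi_{a,j_a}(t)\text{ for all }a<n\}$, where $j\in\{0,\dots,k-1\}^{n-1}$. When $n=1$ this means $V=\mathbb R$.

For $i\ne i'$, the functions $\phi_{a,i}$ and $\phi_{a,i'}$ agree only at $t=2ka+i+i'$, which lies strictly between $2ka$ and $2k(a+1)$. Away from these finitely many positive values of $t$, the lines are disjoint and their points are regular. This gives property 1 for any finite $\Gamma$.

On each line with $|j|_1\le k$, put into $\Gamma$ the points with $t=0,-1,\dots,-(k-|j|_1)$. These points correspond to the elements of $\mathbb N^n$ with sum at most $k$ whose first $n-1$ entries are less than $k$. Hence $|\Gamma|=K-(n-1)$.

Let $p$ be as in property 3. We show that $p|_{L_j}=0$ by induction on $|j|_1$. Lowering one entry of $j$ in all possible ways gives $|j|_1$ earlier lines, which meet $L_j$ at distinct positive values of $t$. Together with $\Gamma\cap L_j$, they supply at least $k+1$ distinct zeros of $p|_{L_j}$. Each has even multiplicity, and the degree is at most $2k$. So $p|_{L_j}=0$.

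**Property 2.** In both cases $q_a$ is monic of degree $k$ in $y_a$, has total degree $k$, and involves none of the other variables $y_1,\dots,y_N$. Division by the $q_a$ therefore does not raise total degree. It leaves a remainder of degree less than $k$ in each of $y_1,\dots,y_N$. The remainder vanishes on a product grid with $k$ values per variable (for all but finitely many $t$, in the second case). Hence it is zero.

**Stability.** If $q\in I(\Gamma)$, then property 3 applied to $q^2$, followed by property 2, shows that $q\in\operatorname{span}(q_a)$. Evaluation $P_k\to\mathbb R^\Gamma$ thus has rank at least $K-N=|\Gamma|$. So $\Gamma$ is $k$-independent.

Suppose that nonnegative polynomials $p_\nu\in P_{2k}$ have zero sets converging to $\Gamma$. Choose tuples $\Gamma_\nu\to\Gamma$ of their zeros. Subtract from $q_a$ its interpolant on $\Gamma_\nu$, taken in the span of the Lagrange polynomials of $\Gamma$. This gives $q_{a,\nu}\in I(\Gamma_\nu)$ with $q_{a,\nu}\to q_a$. Let $V_\nu$ be their real common zero set, and put
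$$J_\nu=\sum_aq_{a,\nu}P_k,\qquad J=\sum_aq_aP_k.$$

By the implicit function theorem, each regular point of $V$ is a limit of points of $V_\nu$. Applying this to a regular point outside $\Gamma$ shows that, for large $\nu$, $p_\nu$ does not vanish on all of $V_\nu$. So $p_\nu\notin J_\nu$.

Fix an inner product on $P_{2k}$, and let $u_\nu$ be the normalized component of $p_\nu$ orthogonal to $J_\nu$. On $V_\nu$ it is a positive multiple of $p_\nu$. Hence it is nonnegative on $V_\nu$ and zero on $\Gamma_\nu$.

Let $u$ be a subsequential limit of the $u_\nu$. It is a unit vector orthogonal to $J$, since every element of $J$ is a limit of elements of $J_\nu$. It vanishes on $\Gamma$. It is nonnegative at the regular points of $V$, hence on all of $V$. Properties 3 and 2 now give $u\in J$, a contradiction. ∎

### B.3 The Degree Threshold

*Proof of Theorem 1(a).* Put $\eta=\epsilon/4$ and $r=\dim X+1\le s(n,k)$.

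**Marked observations.** This step is used only for completeness. Tile $\mathbb R^{m+n}$ by equal cubes of diameter less than $\eta$. In each cube that meets $\mathcal G_F$, choose a graph point $(\xi_j,\zeta_j)$. By local boundedness, each bounded set contains $\xi_j$ for only finitely many $j$. Since $X$ has no isolated points, we can choose distinct *marked* points $x_j\in X$ with $|x_j-\xi_j|<\eta$. They form a locally finite set.

**A labeled cover.** Cover $X$ by open sets of diameter less than $\eta$, each containing at most one marked point. By (F1), refine this to a locally finite cover $\{U_v\}$ in which each point lies in at most $r$ sets. Keep each $x_j$ in one set $U_{v(j)}$, delete it from the others, and discard empty sets. The result is a countable open cover. Let $\{\lambda_v\}$ be a subordinate partition of unity.

Set $\bar y_{v(j)}=\zeta_j$. For every other $v$, choose $\bar y_v\in F(U_v)$. Draw labels $y_v$ independently and uniformly from the open balls of radius $\eta$ about $\bar y_v$. Then
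$$\operatorname{dist}\big((x,y_v),\mathcal G_F\big)<3\eta\qquad\text{for all }x\in U_v.\tag{5}$$
By Lemma 4, almost surely the labels are distinct and every set $S_\sigma=\{y_v:v\in\sigma\}$ with $1\le|\sigma|\le r$ is exposed by some $p_\sigma$. Fix such labels.

**Gluing.** Taking an empty maximum to be $0$, define
$$b_\sigma(x)=\min_{v\in\sigma}\lambda_v(x)-\max_{v\notin\sigma}\lambda_v(x),\qquad g_0(x,y)=\sum_{1\le|\sigma|\le r}\max\{b_\sigma(x),0\}\,p_\sigma(y).\tag{6}$$
The sum is locally finite, so $g_0$ has action degree $2k$. The sets with $b_\sigma(x)>0$ are exactly the nonempty sets $\{v:\lambda_v(x)>t\}$ with $t\ge0$. They are nested, and the smallest is $\sigma(x)=\arg\max_v\lambda_v(x)$. Hence $g_0(x,\cdot)$ exposes $S_{\sigma(x)}$.

**Approximation error.** Suppose that $p$ satisfies (3), and that a continuous function $p'$ satisfies $|p'-p|\le\delta(1+|y|^2)^k$. At distance at least $\eta$ from $S$,
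$$p'(y)\ge\big(c\min\{1,\eta^2\}-\delta\big)(1+|y|^2)^k,$$
whereas $p'(z)\le\delta(1+|z|^2)^k$ for $z\in S$. So for small $\delta$, the minimum of $p'$ is attained, and only at distance less than $\eta$ from $S$.

Each $x_0\in X$ therefore has an open neighborhood $O\subset\bigcap_{v\in\sigma(x_0)}U_v$ and a tolerance $\delta_O>0$ with the following property. For $x\in O$, every continuous function within $\delta_O(1+|y|^2)^k$ of $g_0(x,\cdot)$ attains its minimum, and only within $\eta$ of $S_{\sigma(x_0)}$.

Average these tolerances with a partition of unity subordinate to the sets $O$. This gives a continuous $\delta(x)>0$ such that each $x$ lies in some $O$ with $\delta(x)\le\delta_O$. Set
$$g(x,y)=\frac{\epsilon}{\delta(x)}\,g_0(x,y).$$

Positive rescaling does not change minimizers. So under (2), $F_{g_\theta}(x)$ is nonempty, and each of its points is within $\eta$ of a label $y_v$ with $x\in U_v$. By (5), $g_\theta$ is $\epsilon$-sound.

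At a marked point $x_j$, the only such label is $y_{v(j)}$. So $\mathcal G_{F_{g_\theta}}$ comes within $3\eta$ of $(\xi_j,\zeta_j)$. Every point of $\mathcal G_F$ is within $\eta$ of one of these pairs, so $g_\theta$ is $\epsilon$-complete. ∎

*Proof of Theorem 1(b).* Put $s=s(n,k)$, which is at least $1$. Take $\Gamma=\{z_0,\dots,z_s\}$ and $\epsilon_0$ from Lemma 5, and take $X_0,U_0,\dots,U_s$ from (F2). The functions
$$\beta_i(x)=\min\{1,\operatorname{dist}(x,X_0\setminus U_i)\}$$
are 1-Lipschitz on $X$. By compactness, $\max_i\beta_i\ge\beta$ on $X_0$ for some $\beta>0$. Let $F(x)=\{z_i\}$, where $i$ is the first index maximizing $\beta_i(x)$. Choose $\epsilon<\epsilon_0$ so that $2\epsilon$ is less than $\beta$ and less than all distances between points of $\Gamma$.

Suppose that $g$ has action degree $2k+1$ and is $\epsilon$-sound. A polynomial of odd degree has no minimum, so $g(x,\cdot)\in P_{2k}$ for all $x$. Let $B_i$ be the closed $\epsilon$-ball about $z_i$, and put
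$$C_i=\{x\in X_0:F_g(x)\cap B_i\ne\emptyset\}.$$
All minimizers lie in $\bigcup_jB_j$, so the $C_i$ cover $X_0$. They are closed, because $C_i$ is the set where the continuous functions $\min_{B_i}g(x,\cdot)$ and $\min_{\bigcup_jB_j}g(x,\cdot)$ agree.

If $x\in C_i$, soundness gives $x'$ with $|x-x'|<\epsilon$ and $F(x')=\{z_i\}$. Then $\beta_i(x)\ge\beta-2\epsilon>0$, so $C_i\subset U_i$.

By (F2), some $x^*$ lies in every $C_i$. The nonnegative polynomial $g(x^*,\cdot)-\min_yg(x^*,y)$ has a zero in each $B_i$ and no zero elsewhere. This contradicts Lemma 5. ∎

### B.4 Exact Inference

In the next two lemmas, $S=\{z_1,\dots,z_r\}$ is $(k-1)$-independent, with $\ell_i\in P_{k-1}$. We write $I=I(S)$, and $I^2$ for the span of products of two elements of $I$. Note that $u_{ia}=(y_a-z_{ia})\ell_i$ lies in $I$.

**Lemma 6.** *We have $P_{2k}=I^2+\operatorname{span}\{\ell_i^2,\ \ell_iu_{ia}\}$. The space $I^2$ has codimension $(n+1)r$, and it consists of all $p\in P_{2k}$ for which $p$ and $\nabla p$ vanish on $S$.*

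*Proof.* Let $W$ be the right-hand side of the first claim. Since $P_k=I+\operatorname{span}(\ell_i)$, it suffices to show that $\ell_iI\subset W$, and that $\ell_i\ell_j\in W$ for $i\ne j$. The second statement follows from the first, because
$$(z_{ja}-z_{ia})\ell_i\ell_j=\ell_ju_{ia}-\ell_iu_{ja}.$$

Let $q\in I$, and write $q=\langle y-z_i,h\rangle$ with $h\in(P_{k-1})^n$. For $j\ne i$, the vector $h(z_j)$ is orthogonal to $z_j-z_i$. So there is a skew-symmetric matrix $A_j$ with $A_j(z_j-z_i)=h(z_j)$. All entries of
$$\tilde h=h-\ell_ih(z_i)-\sum_{j\ne i}\ell_jA_j(y-z_i)$$
lie in $I$. By skew-symmetry,
$$\ell_iq=\langle\ell_i(y-z_i),\tilde h\rangle+\ell_i^2\langle y-z_i,h(z_i)\rangle\in W.$$

Finally, the map that records values and gradients on $S$ kills $I^2$. It sends the $(n+1)r$ polynomials $\ell_i^2,\ell_iu_{ia}$ to a basis of $\mathbb R^{(n+1)r}$. So its kernel is exactly $I^2$. ∎

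**Lemma 7.** *Let $\mathbf q$ be a column vector listing a basis of $I$, and let $p=\mathbf q^\top Q\mathbf q$ with $Q\succ0$. Then $p$ exposes $S$. Every $p'\in P_{2k}$ close enough to $p$ has a finite, $(k-1)$-independent set of minimizers. The optimal solutions of (1) for $p'$ are exactly the expectations under probability measures on that set.*

*Proof.* Since $1-\sum_i\ell_i\in I$, at any common zero of $I$ some $\ell_i$ is nonzero. The equations $u_{ia}=0$ then force $y=z_i$. The gradients $\nabla u_{ia}(z_i)$ form the standard basis. Also, $I$ contains $y_a^k-\sum_iz_{ia}^k\ell_i$, whose leading form is $y_a^k$. These three facts show that $p$ exposes $S$.

By the implicit function theorem, $p'$ has critical points $z_i'$ that tend to $z_i$ as $p'\to p$. Their set $S'$ is $(k-1)$-independent. We can choose Lagrange polynomials $\ell_i'\to\ell_i$ and a basis $\mathbf q'\to\mathbf q$ of $I(S')$. Put
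$$\gamma=\min_ip'(z_i'),\qquad c_i=p'(z_i')-\gamma\ge0,\qquad e_i=\ell_i'\cdot\big(1-\langle\nabla\ell_i'(z_i'),\,y-z_i'\rangle\big)\in P_k.$$
At $z_j'$, the square $e_i^2$ has value $\delta_{ij}$ and gradient zero. By Lemma 6, the polynomial $p'-\gamma-\sum_ic_ie_i^2$ lies in $I(S')^2$. It tends to $p$ as $p'\to p$.

By Lemma 6 again, the linear maps $M\mapsto\mathbf q'^\top M\mathbf q'$ on symmetric matrices have constant rank. Their pseudoinverses therefore stay bounded, and we can write
$$p'-\gamma=\sum_ic_ie_i^2+\mathbf q'^\top Q'\mathbf q'\qquad\text{with }Q'\to Q.\tag{7}$$
For $p'$ close to $p$ we have $Q'\succ0$. Then $\min p'=\gamma$, and the minimizers are the $z_i'$ with $c_i=0$. By (7), the value of (1) is $\gamma$, and every probability measure on the minimizers attains it.

Conversely, let $L$ be optimal. By (7), $L(q^2)=0$ for all $q\in I(S')$. By Cauchy–Schwarz, $L(qh)=0$ for all such $q$ and all $h\in P_k$. Thus $L$ agrees with the functional
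$$h\mapsto\sum_iL(\ell_i'^2)\,h(z_i')$$
on the spanning set of Lemma 6, and hence on $P_{2k}$. The weights are nonnegative and sum to $L(1)=1$. Since $L(p')=\gamma$, only minimizers have positive weight. ∎

*Proof of Theorem 2.* Almost every set of at most $\dim X+1\le\dim P_{k-1}$ points is $(k-1)$-independent. Repeat the proof of Thm. 1(a), taking $p_\sigma$ to be the sum of the squares of a basis of $I(S_\sigma)$. By Lemma 7, it exposes $S_\sigma$.

Every $\sigma$ that contributes to (6) at $x$ contains $\sigma(x)$, so $I(S_\sigma)\subset I(S_{\sigma(x)})$. Since $\sigma(x)$ itself contributes, $g_0(x,\cdot)$ has the form required in Lemma 7 with $S=S_{\sigma(x)}$. Shrink each $O$ and $\delta_O$ so that the lemma applies to all the allowed polynomial perturbations. Its conclusion is unaffected by positive rescaling. This proves the statement about optimal solutions.

To extract the atoms, let $L$ be optimal, with measure $\mu$. The support of $\mu$ is $(k-1)$-independent. So the quotient of $P_{k-1}$ by the kernel of the form $(q,h)\mapsto L(qh)$ is $L^2(\mu)$. In an orthonormal basis of this quotient, the symmetric matrices of the forms $L(y_aqh)$ represent multiplication by $y_1,\dots,y_n$. They commute, and their joint eigenvalues are the atoms. ∎

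### B.5 The Optimal Rate

*Proof of Theorem 3.* Constants depend only on $m,n,k$. We take $\epsilon$ small in terms of these three numbers.

**Upper bound: well-conditioned labels.** For $r\le m+1$ and $S\in(\mathbb R^n)^r$, let $\kappa(S)$ be the largest $c\in[0,1]$ for which (3) holds with some $\|p\|\le1$. The maximum exists by compactness, and it is positive almost everywhere by Lemma 4.

By (F5), $\kappa$ satisfies a nontrivial polynomial identity $\sum_ia_i(S)\kappa(S)^i=0$. Let $a$ be the nonzero coefficient of lowest index. Dividing by the corresponding power of $\kappa$ gives
$$|a(S)|\le C\kappa(S)\qquad\text{for almost every }S\in[-1,2]^{nr}.$$
By (F5), the part of this box where $\kappa<t$ has volume at most $Ct^\alpha$.

Take a standard grid triangulation of $[0,1]^m$ whose $m$-simplices have diameter between $\epsilon/2$ and $\epsilon$. It has at most $C\epsilon^{-m}$ faces $\sigma$, and its piecewise linear hat functions $\lambda_v$ are $C/\epsilon$-Lipschitz. For each vertex $v$, draw $y_v$ independently and uniformly from the $\epsilon$-ball about a point of $F(v)$. The probability that some face has $\kappa(S_\sigma)<\epsilon^A$ is at most
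$$C\epsilon^{-m-n(m+1)+A\alpha}.$$
This is less than $1$ for a large constant $A$. So we can fix labels and polynomials $p_\sigma$, with $\|p_\sigma\|\le1$, that satisfy (3) for $S_\sigma$ with $c=\epsilon^A$.

**Upper bound: polynomial gluing.** Define $b_\sigma$ as in (6), and put $\tau=1/(3(m+1)^2)$. By (F6), there are polynomials $\tilde b_\sigma$ of degree at most $C/\epsilon$ with $|\tilde b_\sigma-b_\sigma|\le\tau$ on the cube. For an integer $M$, set
$$g(x,y)=\sum_\sigma\big(2+\tilde b_\sigma(x)\big)^M\,p_\sigma(y).$$
All terms are nonnegative on the cube.

Fix $x$, and let $v$ maximize $\lambda_v(x)$. Every $\sigma$ with $b_\sigma(x)>0$ contains $v$, so
$$g(x,y_v)\le C\epsilon^{-m}(2+\tau)^M.$$
List the positive numbers $\lambda_u(x)$ in decreasing order, followed by $0$. There are at most $m+1$ of them, and the first is at least $1/(m+1)$. So some consecutive gap is at least $3\tau$, which means that $b_{\sigma^*}(x)\ge3\tau$ for some face $\sigma^*$. Whenever $\operatorname{dist}(y,S_{\sigma^*})\ge\epsilon$,
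$$g(x,y)\ge(2+2\tau)^M\epsilon^{A+2}.$$

For $M=\lceil C\log(1/\epsilon)\rceil$ with $C$ large, the second bound exceeds the first. Minimizers therefore exist, and all lie within $\epsilon$ of $S_{\sigma^*}$. Every vertex $u\in\sigma^*$ has $\lambda_u(x)>0$, so $|u-x|\le\epsilon$. Thus $g$ is $3\epsilon$-sound.

Its degree in $x$ is at most $C\epsilon^{-1}\log(1/\epsilon)$. Taking $\epsilon$ to be a large constant times $\log d/d$ proves the upper bound for large $d$. The energy $|y|^2$ handles the remaining $d$ after increasing $C$.

**Lower bound.** Choose $z_0,\dots,z_{D-1}\in[0,1]^n$ such that no nonzero element of $P_{2k-1}$ vanishes at all of them. By equivalence of norms,
$$\sup_{y\in[-1,2]^n}\|\nabla^2p(y)\|^2\le C\sum_i|\nabla p(z_i)|^2\qquad\text{for all }p\in P_{2k}.\tag{8}$$
Divide the first coordinate axis into intervals of length $3\epsilon$, labeled cyclically by $0,\dots,D-1$. Let $F(x)=\{z_i\}$ when $x_1$ lies in an interval labeled $i$.

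Suppose that $g$ is $\epsilon$-sound for $F$, with degree at most $d$ in $x$ and at most $2k$ in $y$. Restrict to $x=(t,0,\dots,0)$, and define
$$f_i(t)=|\nabla_yg(x,z_i)|^2,\qquad \rho_i=f_i\Big/\sum_jf_j.$$
The denominator is positive on $[0,1]$. Otherwise some $g(x,\cdot)$ would be constant, and every action would minimize it.

On the middle third of an interval labeled $i$, there is a minimizer within $\epsilon$ of $z_i$. The gradient vanishes at that minimizer, so (8) gives
$$\rho_i(t)\le C\epsilon^2.\tag{9}$$

Consider the middle thirds of the intervals labeled $0$ that begin a full cycle inside $[0,1]$. Their total length is at least $1/(6D)$. Since $\sum_i\rho_i=1$, there is an index $i$ with $\rho_i\ge1/D$ on a subset of measure at least $1/(6D^2)$. By (9), $i\ne0$. Put $h=3i\epsilon$. Applying (9) at $t+h$ shows that, on this subset,
$$|\log\rho_i(t+h)-\log\rho_i(t)|\ge\log(1/\epsilon).\tag{10}$$

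The numerator and denominator of $\rho_i$ have at most $4d$ complex roots in total. For a root $\zeta$, the conjugate Poisson formula gives, almost everywhere,
$$\log|t+h-\zeta|-\log|t-\zeta|=\pi H\big(\mathbf 1_{[\operatorname{Re}\zeta-h,\ \operatorname{Re}\zeta]}*\mathcal P_{|\operatorname{Im}\zeta|}\big)(t).$$
Here $\mathcal P_b$ is the Poisson kernel of mass one, and $\mathcal P_0$ is the unit point mass. Summing with signs over the roots, the difference in (10) equals $H\varphi$ with $\|\varphi\|_1\le4\pi dh$. By (F7),
$$\frac1{6D^2}\le\frac{C\,d\,\epsilon}{\log(1/\epsilon)}.$$

Now take $\epsilon=c\log d/d$. For $c\le1$ we have $\log(1/\epsilon)\ge\frac12\log d$, so the right-hand side is at most $2Cc$. For small $c$ this is impossible. Hence $E(d)\ge c\log d/d$. ∎

## C Theory Implications and Discussion

For fixed $n$, the minimal degree grows like $2(n!\,\dim X)^{1/n}$. Only the intrinsic dimension of the observations enters. Higher action dimension lowers the degree: quartics are universal at the dimensions of the Adroit tasks in [1], where $m\le46$ and $n\ge24$.

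Our energy depends on $\epsilon$, whereas the distance function of [1] does not. This is unavoidable for a stable two-sided guarantee. Take $F\equiv\{0,1\}$. A single continuous energy that is sound and complete at every accuracy has both $0$ and $1$ as minimizers at every $x$. Adding $\epsilon\min\{1,|y|\}$ then erases the branch at $1$.

## D Limitations

Like the theorem of [1], our results assert that suitable energies exist, and do not show that training finds them. The tolerance in (2) comes from rescaling, so we do not retain the uniform Lipschitz bound of [1]. Completeness concerns graphs, and does not make every branch available at each single observation.

Thm. 2 concerns exact solutions of (1). We do not analyze its numerical conditioning or claim that its degree is minimal. Thm. 3 concerns soundness at fixed action degree, and leaves open both the two-sided rate and the rate when the action degree grows with $d$.
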